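# When Many Teachers Are No Better Than One: A Dictatorship Theorem for Policy Advice in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A student with several teachers can merge their advice by holding a vote in every state. For a single decision, such a vote pools the teachers' experience. This paper shows that in reinforcement learning it does not. In MDPs with $S$ states, no state-wise rule for combining up to $\exp(S^{1/10})$ independent runs of a learning algorithm improves on the minimax loss of one teacher by more than a constant factor. The learning algorithm and the rule are both arbitrary, and the advice at a state may take up to $S^{1/10}$ values. For majority vote we locate the threshold: a polynomial improvement first becomes possible at $\exp(S^{1\pm o(1)})$ teachers. If the teachers instead vote in successive cohorts, the same data and advice budget give a loss of order $1/\sqrt m$ in the number $m$ of teachers, up to logarithms.

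## 1 Introduction

Reinforcement learning (RL) agents need a great deal of experience, and action advice lets a student reuse the experience of others [Torrey and Taylor, 2013]. Zhan, Bou Ammar and Taylor [2016] extended this model to many imperfect teachers. Their student follows a *grand-teacher*, which takes the majority action of the teachers in each state. The same device is a standard way to form RL ensembles [Wiering and van Hasselt, 2008].

Their regret bound takes the quality of the grand-teacher as an input, so it leaves open how much is gained by having many teachers. Condorcet's jury theorem suggests an answer: $m$ independent teachers with $n$ samples each should be worth about $mn$ samples. Should majority vote fall short of this, one would expect better training or a better rule to make up the difference.

In this paper, we show that neither does. Our contributions are:

- a dictatorship theorem, stating that copying one teacher is minimax optimal among state-wise rules, up to a constant, even with exponentially many teachers (Theorem 1);
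- bounds that place the number of teachers at which majority vote gives a polynomial gain at $\exp(S^{1\pm o(1)})$ (Theorem 2);
- a cohort algorithm that does pool the teachers' data, using one action per state from each teacher (Theorem 3); and
- a resulting form of negative transfer that adding teachers does not remove (Corollary 2).

The obstacle is that the best action in one state depends on decisions in other states. The teachers together have enough data to settle those decisions, but no single teacher does, and a state-wise rule cannot consult the votes cast elsewhere.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Reinforcement Learning & Regret Model

An MDP has $S$ states, $A\ge2$ actions, known rewards $\mathcal R(s,a)\in[0,1]$ and an unknown kernel $P$. At each step it restarts from a state $s_0$ with probability $1/H$, where $H\ge2$, and otherwise moves according to $P$. Put $\gamma=1-1/H$. With expectations taken under $P$, define

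$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{i\ge0}\gamma^i\mathcal R_i,\qquad Q^\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma P_{s,a}^{\mathsf T}V^\pi ,$$

where $\mathcal R_i$ is the reward at step $i$. The optimal values are $V^\star$ and $Q^\star$.

These MDPs are weakly communicating. A policy $\pi$ has gain $V^\pi(s_0)$ and bias $HV^\pi$, whose span is at most $H$. Its *loss* is

$$\ell(\pi)=V^\star(s_0)-V^\pi(s_0),$$

and its regret over $T$ steps is within $H$ of $T\ell(\pi)$.

### 2.2 Single Teacher Model

A teacher observes $n$ independent samples from $P_{s,a}$ for every pair $(s,a)$. A procedure that outputs a policy has *accuracy* $\varepsilon$ if, on every MDP with the given $S,A,H$, its loss exceeds $\varepsilon$ with probability at most $\delta_0=10^{-3}$.

Theorem 1 of Agarwal, Kakade and Yang [2020] reads as follows in this normalization. If $n\ge CH^2\log(SAH)$, then an optimal policy of the empirical MDP has accuracy

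$$C\sqrt{H\log(SAH)/n}.\tag{1}$$

Pooling the raw data of $m$ teachers would divide (1) by $\sqrt m$.

## 3 Multiple Teacher Advice Model

There are $m$ teachers, whose samples and internal randomness are independent.

**Definition 1.** In a *state-wise scheme*, each teacher runs a training algorithm on its data and submits, for every state, a *ballot* from a finite set. The grand-teacher's action at $s$ is a function of the $m$ ballots for $s$. This function may depend on $s$ and on the rewards, and may use independent randomness. The *width* of the scheme is the number of distinct training algorithms times the number of possible ballots.

**Definition 2.** A *majority-vote scheme* is a state-wise scheme whose ballots are actions and which selects the most frequent one, breaking ties toward the lowest index. Every teacher may use a different algorithm.

Definition 2 is the grand-teacher of Zhan et al. With $m$ runs of one algorithm, its width is $A$. Definition 1 also covers weighted votes, vetoes, abstentions, rankings and quantized confidence scores. Computation is unrestricted, and the training algorithms may be designed together with the rule.

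## 4 Limits of Multi-Teacher Advice

### 4.1 The Grand-Teacher

**Theorem 1 (Dictatorship).** *Let $S\ge C$, $H\ge\log^2S$ and $n\ge H\log S$. For every state-wise scheme of width at most $S^{1/10}$ with $m\le\exp(S^{1/10})$ teachers, there is an MDP on which the grand-teacher has loss at least*

$$c\sqrt{H\log S/n}$$

*with probability at least $1/3$.*

The proof, in Appendix A, has three steps. First, on a suitable family of MDPs, the distribution of a ballot is exponentially close to a low-degree polynomial in the parameters. Second, we build MDPs in which the best first action depends on one of many bonuses. The address of the relevant bonus is secret-shared, so that planning recovers it and low-degree polynomials do not. Third, a low-degree polynomial map into few dimensions must then take the same value on two MDPs that require different first actions. This last step is what handles arbitrary rules.

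Comparing Theorem 1 with (1) gives the minimax rate.

**Corollary 1.** *Suppose also that $A\le S^{1/10}$, $H\le S$ and $n\ge CH^2\log S$. The best accuracy among the schemes of Theorem 1 is $\Theta(\sqrt{H\log S/n})$. This order is attained by copying the first teacher and ignoring the rest.*

**Remark 1.** Some bound on the width is necessary, since an unrestricted ballot can contain a teacher's entire dataset.

### 4.2 The Threshold for Majority Vote

For majority vote we can drop the width condition and determine the exponent of $S$.

**Theorem 2.**

*(a) Fix $\eta\in(0,1)$. Let $S$ be sufficiently large, $H\ge\log^2S$ and $n\ge H\log S$. If $m\le\exp(S^{1-\eta})$, then no majority-vote scheme has accuracy*

$$S^{-2/\log\log S}\sqrt{H/n}.$$

*(b) Let $\Lambda=\log(SAHn)$. If $CSAH\Lambda^3\le\log m\le n$, then some majority-vote scheme with a single training algorithm has accuracy*

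$$CH^3\Lambda^3\sqrt{\frac{SA}{n\log m}}.$$

Suppose that $A$, $H$ and $\log n$ are $S^{o(1)}$, with $H\ge\log^2S$ and $n\ge S^2$. Then $\exp(S^{1-\eta})$ teachers improve on (1) by a factor of at most $S^{o(1)}$. With $\exp(S^{1+\eta})$ teachers, a factor of $S^{\eta/2-o(1)}$ is attainable.

The proof is in Appendix B. Part (b) serves to show that part (a) is sharp. Its teachers vote almost uniformly at random and would be poor advisers individually.

### 4.3 Multi-Teacher Advice Algorithm

The lower bounds apply when all teachers vote at once. They cease to apply when later teachers can see the result of earlier votes.

**Algorithm 1: Cohort Voting**

1. Set $L=\lceil H\log(nm)\rceil$ and $n_0=\lfloor n/(AL)\rfloor$. Form $L$ disjoint cohorts of $\lfloor m/L\rfloor$ teachers. Let $\pi$ be any policy.
2. For each cohort in turn:
   - Announce $\pi$ to the cohort.
   - For every $(s,a)$, each teacher uses its samples to simulate $n_0$ rollouts of length $L$ that start with $(s,a)$ and then follow $\pi$.
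   - A rollout with normalized discounted return $G$ earns action $a$ a point with probability $(1+2G)/4$.
   - At each state, each teacher advises an action with the most points, breaking ties uniformly.
   - Replace $\pi$ by the cohort's state-wise majority vote.
3. Return $\pi$.

The rollouts from one state $s$ use distinct samples, which is possible because $An_0L\le n$. Samples may be reused for different $s$.

**Theorem 3.** *Let $\Lambda'=\log(SAHnm)$. If $n\ge CA^3L$ and $m\ge CA^2L\Lambda'$, then Algorithm 1 has accuracy*

$$\frac{CA^{5/2}H^3\Lambda'^{3/2}}{\sqrt{nm}}.$$

The proof is in Appendix C. Each teacher still gives one action per state. The improvement comes from the fact that all members of a cohort assume the same future behavior, so their votes answer the same question.

## 5 Negative Transfer

Zhan et al. call transfer negative when the advised policy has larger regret than a base policy. Take as the base policy what the student could learn from its own data.

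**Corollary 2.** *Under the assumptions of Corollary 1, there is an absolute constant $\kappa$ with the following property. For each scheme of Theorem 1, there is an MDP on which, with probability at least $0.3$, the grand-teacher has larger regret for all large $T$ than the empirical optimal policy computed from $\kappa n$ samples per pair.*

*Proof.* Take the MDP of Theorem 1, and let $\ell_0$ be the lower bound stated there. By (1), for large $\kappa$ the student's loss is at most $\ell_0/2$ with probability at least $1-\delta_0$. Both bounds hold with probability at least $1/3-\delta_0$. The regrets then differ by at least $T\ell_0/2-2H$. ∎

Thus a student with a constant multiple of one teacher's experience can be better off alone than following exponentially many teachers.

## 6 Related Work on Policy Advice and Aggregation

Zhan et al. [2016] introduced the grand-teacher but did not bound its quality in terms of the number of teachers. Azar, Lazaric and Brunskill [2013] compete with the best of several given policies, which does not require pooling their knowledge.

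Federated RL obtains linear speedups through repeated averaging [Khodadadian et al., 2022; Woo et al., 2023]. Salgia and Chi [2024] show that repeated communication is necessary for a class of Q-learning algorithms. Theorem 1 restricts neither the learner nor the form of the rule. Information-theoretic bounds for distributed learning [O. Shamir, 2014] allow general protocols, but they give no constraint once the number of messages is a large enough polynomial in the dimension.

The closest work on voting is that of Barelli, Bhattacharya and Siga [2022]. They characterize asymptotic information aggregation under scoring rules by a linear separation condition. The margin step in the proof of Theorem 2(a) is a finite-sample form of their idea. That condition does not constrain arbitrary rules, for which we need Lemma 3. Issue-by-issue aggregation is also known to force dictatorship on grounds of logical consistency [Dietrich and List, 2007]. Our conclusion concerns statistical accuracy instead.

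The proofs borrow several tools.

- The hard MDP combines secret sharing [A. Shamir, 1979] with the soundness argument of the sum-check protocol [Lund et al., 1992]. Its leaves follow Azar, Munos and Kappen [2013].
- The link between secret sharing and polynomial approximation is due to Bogdanov et al. [2016]. Selecting one variable from each block recalls the pattern matrix method [Sherstov, 2011].
- Integration by parts against a Gram determinant comes from Malliavin calculus; see Nourdin and Poly [2013].
- Theorem 2(b) uses unbiased estimation of approximating polynomials, as in Cai and Low [2011], and small-bias voting, as in Beigel et al. [1995].
- Algorithm 1 is a voting form of rollout policy iteration [Lagoudakis and Parr, 2003].

## 7 Conclusion and Future Work

We showed that state-wise aggregation of independent teachers has the same minimax rate as a single teacher, even when the number of teachers is exponential in a power of $S$. Voting in cohorts removes this obstacle with no increase in the advice budget.

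The lower bounds are worst-case statements and do not preclude gains on particular tasks. They also do not cover teachers who share a random seed. It remains open whether the exponent $1$ of Theorem 2(a) holds for all rules of small width, and how few cohorts suffice to pool the data.

## References

- A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- M. G. Azar, A. Lazaric, E. Brunskill. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- P. Barelli, S. Bhattacharya, L. Siga. Full information equivalence in large elections. *Econometrica*, 2022.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
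- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- F. Dietrich, C. List. Arrow's theorem in judgment aggregation. *Social Choice and Welfare*, 2007.
- A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.
- S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. *ICML*, 2022.
- M. Lagoudakis, R. Parr. Reinforcement learning as classification: Leveraging modern classifiers. *ICML*, 2003.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- I. Nourdin, G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Processes and their Applications*, 2013.
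- S. Salgia, Y. Chi. The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*, 2024.
- A. Shamir. How to share a secret. *CACM*, 1979.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.
- A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 2011.
- L. Torrey, M. E. Taylor. Teaching on a budget: Agents advising agents in reinforcement learning. *AAMAS*, 2013.
- M. Wiering, H. van Hasselt. Ensemble algorithms in reinforcement learning. *IEEE Transactions on Systems, Man, and Cybernetics B*, 2008.
- J. Woo, G. Joshi, Y. Chi. The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. *ICML*, 2023.
- Y. Zhan, H. Bou Ammar, M. E. Taylor. Theoretically-grounded policy advice from multiple teachers in reinforcement learning settings with applications to negative transfer. *IJCAI*, 2016.

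## A Proof of Theorem 1

The MDPs below contain an absorbing *sink*. Unless stated otherwise, rewards are zero and actions lead to the sink. Unreachable states are added to bring the total to $S$.

### A.1 Ballot Distributions Are Nearly Polynomial

Let $B$ be a power of two with $2\le B\le S$, and put

$$\sigma=\sqrt{H\log B/(60n)}\le1 .$$

A *leaf with parameter* $x\in[0,1]$ is a state where action 1 pays reward 1. That action moves to the sink with probability $(1-\sigma x)/H$ and otherwise stays. The optimal value $u(x)$ of the leaf satisfies

$$u(x)=\frac1{1+\gamma(1-\sigma x)},\qquad \frac\sigma8\le u'(x)\le\sigma.\tag{2}$$

A *bunch* is a complete binary tree, navigated by actions 1 and 2, that ends in $B$ leaves. One *designated* leaf has parameter $x$, and the others have parameter 0. The root of the bunch has optimal value $\gamma^{\log_2B}u(x)$, whichever leaf is designated.

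Our MDPs contain $N$ bunches, with parameters $\theta\in[0,1]^N$. Everything except $\theta$ and the designated leaves is fixed. A teacher's informative data therefore consist of $NBn$ independent bits, which record the exits from the leaves. Its other samples can be treated as internal randomness.

**Lemma 1.** *Let $\phi$ be a vector-valued function of these bits whose Euclidean norm satisfies $|\phi|^2\le b$. Let $k\ge2NB^{-0.9}$ be an integer. There are a choice of designated leaves and a polynomial map $\Psi$ of degree at most $k$ such that*

$$|\mathbb E_\theta\phi-\Psi(\theta)|\le\sqrt b\,e^{-k/4}\qquad\text{for all }\theta\in[0,1]^N .$$

*Proof.* Standardize each bit to a variable $\xi$ with mean 0 and variance 1 under $\theta=0$. With the appropriate sign, a bit from a leaf with parameter $x$ has likelihood ratio $1+\tau x\xi$, where $\tau=\sigma/\sqrt{H-1}$. Note that $en\tau^2\le0.1\log B$.

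For a set $I$ of bits, let $\hat\phi(I)=\mathbb E_0[\phi\prod_{\xi\in I}\xi]$. The products are orthonormal, so $\sum_I|\hat\phi(I)|^2\le b$. Let $I_i$ be the part of $I$ in bunch $i$, and let $\nu(I)$ be the number of bunches that $I$ meets. If $\mathcal D$ is the set of bits from designated leaves, expanding the likelihood ratio gives

$$\mathbb E_\theta\phi=\sum_{I\subseteq\mathcal D}\hat\phi(I)\,\tau^{|I|}\prod_i\theta_i^{|I_i|}.$$

Designate the leaves independently and uniformly. Then $\Pr(I\subseteq\mathcal D)\le B^{-\nu(I)}$, so some designation satisfies

$$\sum_{I\subseteq\mathcal D}B^{\nu(I)}|\hat\phi(I)|^2\le b .$$

Fix it, and let $\Psi$ consist of the terms with $|I|\le k$. By Cauchy–Schwarz, the squared norm of the remainder is at most

$$b\sum_{I\subseteq\mathcal D,\ |I|>k}\tau^{2|I|}B^{-\nu(I)}\le be^{-k}\left(1+\frac{(1+e\tau^2)^n-1}{B}\right)^N\le b\exp\left(-k+NB^{-0.9}\right)\le be^{-k/2}.\qquad∎$$

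### A.2 An MDP with a Hidden Address

Let $\mathbb F$ be a field whose size $q$ is a power of two. Fix integers $2\le h\le q/2$ and $t\ge2$. An *address* is a polynomial over $\mathbb F$ of degree less than $h$, so there are $d=q^h$ addresses. A *word* is a sequence of nonzero field elements. Put

$$g=(1-h/q)^t,\qquad\beta=g/32 .$$

There is a *bonus bunch* for each address $f$, with parameter $x_f\in[0,\beta]$. There is a *share bunch* for each word $w$ of length $t$ and each $z\in\mathbb F$, with parameter $y_{w,z}\in\{0,1\}$. Thus $\theta=(y,x)$ and $N\le q^{t+1}+q^h$.

After action 1 at $s_0$, play proceeds as follows. Each choice of a polynomial is made through a complete binary decision tree, and the random move occurs on the last step of that tree.

1. The agent chooses an address $f$. With probability $1/2$ it enters the bonus bunch of $f$. Otherwise it moves to the *claim* $(r,f(r))$, for a uniform nonzero $r\in\mathbb F$.
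2. At a claim $(w,z)$ with $|w|<t$, it chooses a polynomial $f$ of degree less than $h$ with $f(0)=z$. It moves to the claim $(wr,f(r))$, for a uniform nonzero $r$.
3. A claim $(w,z)$ with $|w|=t$ is the root of the corresponding share bunch.

Action 2 at $s_0$ leads to an absorbing state whose fixed reward is specified below. The MDP has at most $q^{t+h}+2NB$ states. We require

$$q^{t+h}+2NB\le S,\qquad 1+th\log_2q+\log_2B\le H.\tag{3}$$

The second condition ensures that every leaf is at most $H$ steps from $s_0$.

For each address $j$, define a distribution $\mu_j$ on $y$ by labeling the words. Start with $f_\emptyset=j$. Given $f_w$, set $z_{wr}=f_w(r)$. For $1\le|w|<t$, draw $f_w$ independently and uniformly among the polynomials of degree less than $h$ with $f_w(0)=z_w$. Finally, for $|w|=t$, put $y_{w,z}=\mathbf 1\{z=z_w\}$.

**Lemma 2.** *Assume (3), and let $\Gamma=2^{-13}\sigma g$.*

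*(i) The distributions $\mu_j$ have the same moments of every degree less than $h^{t-1}$.*

*(ii) The fixed reward can be chosen so that the following holds for all $j$, all $y\in\operatorname{supp}\mu_j$ and all $x\in[0,\beta]^d$. If $x_j\ge3\beta/4$, every policy with $\pi(s_0)\ne1$ has loss at least $\Gamma$. If $x_j\le\beta/4$, every policy with $\pi(s_0)\ne2$ has loss at least $\Gamma$.*

*Proof.* (i) We claim that, given $z_w$, any set of fewer than $h^i$ labels lying $i$ levels below a nonempty word $w$ has a law that does not depend on $z_w$. For $i=0$ the set is empty.

For the inductive step, at most $h-1$ children of $w$ have $h^{i-1}$ or more members of the set in their subtrees. By polynomial interpolation, the labels of these children are independent and uniform, whatever $z_w$ is. Given the labels of all children, the subtrees are independent. By induction, the labels of the remaining children do not affect the law of the set. This proves the claim.

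A monomial in $y$ of degree less than $h^{t-1}$ involves fewer than $h^{t-1}$ bottom labels. Applying the claim to each word of length one proves (i).

(ii) Call a claim $(w,z)$ *true* if $z=z_w$. From a true claim, choosing $f_w$ keeps the claim true. From a false claim, the chosen polynomial differs from $f_w$ and agrees with it at no more than $h-1$ points. The next claim is therefore false with probability at least $1-h/q$. The same holds for an initial choice $f\ne j$.

Let $D_1,D_2\le H$ be the distances from $s_0$ to the bonus leaves and to the share leaves. Backward induction gives

$$Q^\star(s_0,1)=\max_f\left\{\tfrac12\gamma^{D_1}u(x_f)+\tfrac12\gamma^{D_2}\big[u(1)-e_f\,(u(1)-u(0))\big]\right\},$$

where $e_j=0$ and $e_f\ge g$ for $f\ne j$.

We have $\gamma^H\ge1/4$. By (2), choosing $f\ne j$ loses at least $\sigma g/64$ in the second term and gains at most $\sigma\beta/2=\sigma g/64$ in the first. Hence $f=j$ attains the maximum.

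Choose the fixed reward so that

$$Q^\star(s_0,2)=\tfrac12\gamma^{D_1}u(\beta/2)+\tfrac12\gamma^{D_2}u(1).$$

This value lies in $[0,\gamma]$ and does not depend on $j$, $y$ or $x$. Then

$$Q^\star(s_0,1)-Q^\star(s_0,2)=\tfrac12\gamma^{D_1}\big(u(x_j)-u(\beta/2)\big).$$

When $|x_j-\beta/2|\ge\beta/4$, this difference has the sign of $x_j-\beta/2$ and magnitude at least $\sigma\beta/256=\Gamma$. All other actions at $s_0$ have value zero. The result follows from $\ell(\pi)\ge V^\star(s_0)-Q^\star(s_0,\pi(s_0))$. ∎

### A.3 Polynomial Maps Must Collide

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\Psi(y,x)$ be a polynomial map into $\mathbb R^b$ of degree at most $k$, where $k\ge1$ and $x\in\mathbb R^d$. Let $\mu_1,\dots,\mu_d$ be finitely supported distributions on $y$ with the same moments up to degree $4bk$. If $d>C_0b^3k^2$, then there are $j$, $y\in\operatorname{supp}\mu_j$ and $x,x'\in[0,\beta]^d$ such that*

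$$x_j\ge3\beta/4,\qquad x'_j\le\beta/4,\qquad\Psi(y,x)=\Psi(y,x').$$

*Proof.* Substitute $x_i=\beta(1+\cos\omega_i)/2$, with $\omega$ on the $d$-dimensional torus. Derivatives below are taken in $\omega$. Integrals and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure on the torus.

*Step 1: vector fields along which $\Psi$ is constant.* Let $G=(D\Psi)^{\mathsf T}D\Psi$, a positive semidefinite $d\times d$ matrix. Let $r\le b$ be its largest rank over all $\omega$ and all $y$ in the union of the supports. Write $E_i(G)$ for the $i$th elementary symmetric function of its eigenvalues, which is a polynomial of degree $i$ in its entries. Define

$$\Phi=E_r(G),\qquad Z=\sum_{i=0}^rE_{r-i}(G)(-G)^i,\qquad U^j=\Phi\,\mathbf e_j-Z\mathbf e_j ,$$

where $\mathbf e_j$ is the $j$th unit vector. Put $K=2bk$. All these quantities have degree at most $K$ in $y$, and they are trigonometric polynomials of total degree at most $K$ in $\omega$.

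Let $y$ lie in one of the supports. Let $\lambda_1,\dots,\lambda_r$ be the $r$ largest eigenvalues of $G$, and let $\Pi$ be the orthogonal projection onto the range of $G$. All other eigenvalues vanish, so

$$\Phi=\lambda_1\cdots\lambda_r,\qquad Z=\prod_{l=1}^r(\lambda_lI-G)=\Phi\,(I-\Pi).$$

The last equality can be checked on eigenvectors. Both of its sides vanish where the rank is below $r$. Since $\ker G=\ker D\Psi$ and $U^j=\Phi\,\Pi\mathbf e_j$, we obtain

$$D\Psi\,Z=0,\qquad\sum_j|U^j|^2=\Phi^2\operatorname{tr}\Pi\le b\,\Phi^2.\tag{4}$$

By Parseval's identity,

$$\|\nabla\Phi\|\le K\|\Phi\|,\qquad\|\operatorname{div}U^j\|\le K\|U^j\|.\tag{5}$$

Define

$$W(y)=\|\Phi\|^2,\qquad W_j(y)=\|\partial_j\Phi\|^2+K^2\|U^j\|^2 .$$

These are polynomials in $y$ of degree at most $4bk$. By (4) and (5), on every support,

$$\sum_jW_j\le(b+1)K^2W.\tag{6}$$

*Step 2: without a collision, $W_j$ is large.* Suppose that the conclusion fails. Fix $j$ and $y\in\operatorname{supp}\mu_j$. The sets $\{\cos\omega_j\ge1/2\}$ and $\{\cos\omega_j\le-1/2\}$ have disjoint compact images under $\Psi$. Composing $\Psi$ with a smooth cutoff gives a smooth function $F$ on the torus, with values in $[0,1]$, that equals 1 on the first set and 0 on the second. By (4), $Z\mathbf e_j\cdot\nabla F=0$.

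Fix once and for all a smooth function $\chi\ge0$ on the circle, with mean 1 and support in $\{\cos\ge1/2\}$. Let $\psi$ be a periodic antiderivative of $\chi(\cdot)-\chi(\cdot+\pi)$. Regard both as functions of $\omega_j$, so that $F\psi'=\chi$.

Integration by parts gives $\int F\operatorname{div}(\psi\,\Phi\,Z\mathbf e_j)=0$. Substituting $Z\mathbf e_j=\Phi\mathbf e_j-U^j$ yields

$$\int\chi\Phi^2=\int\chi\Phi\,(U^j\cdot\mathbf e_j)-\int F\psi\left(2\Phi\,\partial_j\Phi-\nabla\Phi\cdot U^j-\Phi\operatorname{div}U^j\right).$$

By Cauchy–Schwarz and (5), the right side is at most $C\sqrt{WW_j}$. The constant is absolute because no derivative of $F$ appears.

The function $\chi-1$ also has a bounded periodic antiderivative. A second integration by parts therefore gives

$$\left|\int(\chi-1)\Phi^2\right|\le C\|\Phi\|\,\|\partial_j\Phi\|\le C\sqrt{WW_j}.$$

Together these bounds give $W\le C\sqrt{WW_j}$, and hence

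$$W\le CW_j\quad\text{on }\operatorname{supp}\mu_j.\tag{7}$$

*Step 3: averaging.* Each of the polynomials $W,W_1,\dots,W_d$ has the same expectation under all the $\mu_j$. Denote this common expectation by $\mathbb E$. By the choice of $r$, the nonnegative function $W$ is positive at some support point, so $\mathbb EW>0$. From (7) and (6),

$$d\,\mathbb EW\le C\sum_j\mathbb EW_j\le C(b+1)K^2\,\mathbb EW .$$

Thus $d\le C_0b^3k^2$ for an absolute constant $C_0$, contrary to the hypothesis. ∎

### A.4 Completing the Proof

**Proof of Theorem 1.** Put $b=\lfloor S^{1/10}\rfloor$ and $k=\lceil8S^{1/10}\rceil$. Choose:

- powers of two $q\in[\log^2S,\,2\log^2S)$ and $B\in[S^{0.48},\,2S^{0.48})$;
- the least $h$ with $q^h>C_0b^3k^2$;
- the least $t$ with $h^{t-1}>4bk$.

Then $q^h=S^{1/2+o(1)}$ and $h=q^{1/2-o(1)}$. Also $h^t=S^{1/5+o(1)}$, so $q^t=S^{2/5+o(1)}$ and $N=S^{1/2+o(1)}$. Both $h$ and $t$ are $O(\log S/\log\log S)$.

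Consequently the number of states is at most $S^{0.98+o(1)}$ and the depth is $o(\log^2S)$. Moreover, $g\ge1-th/q=1-o(1)$ and $NB^{-0.9}=S^{0.068+o(1)}$. For large $S$, condition (3) holds, $g\ge1/2$, and $k\ge2NB^{-0.9}$.

Let $\phi$ list, for each training algorithm and each ballot, the probability of casting that ballot at $s_0$ given the exit bits. After padding with zeros, $\phi$ takes values in $[0,1]^b$. Lemma 1 supplies a designation of leaves and a polynomial map $\Psi$. Lemma 2(i) and Lemma 3 then supply $j,y,x,x'$ with $\Psi(y,x)=\Psi(y,x')$.

Consider the two MDPs with parameters $(y,x)$ and $(y,x')$. Their vectors $\mathbb E\phi$ differ by at most $2\sqrt b\,e^{-k/4}$ in Euclidean norm. So the law of each teacher's ballot at $s_0$ differs between them by at most $be^{-k/4}$ in total variation. By independence, the joint laws of the $m$ ballots differ by at most

$$mbe^{-k/4}\le S^{1/10}\exp(-S^{1/10})\le1/3 .$$

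Therefore the rule either avoids action 1 in the first MDP with probability at least $1/3$, or selects it in the second with probability at least $1/3$. By Lemma 2(ii), either event implies a loss of at least $\Gamma\ge c\sqrt{H\log S/n}$. ∎

## B Proof of Theorem 2

### B.1 The Lower Bound

**Proof of Theorem 2(a).** Use the MDP of Section A.2 with the following parameters:

- powers of two $h\in[\sqrt{\log S},\,2\sqrt{\log S})$ and $B\in[S^{\eta/4},\,2S^{\eta/4})$;
- $q=2h$ and $t=\lfloor(1-\eta/2)\log S/\log q\rfloor$;
- $k=h^{t-1}-1$.

Then $q^{t+h}$ and $N$ are at most $S^{1-\eta/2+o(1)}$, and $k=S^{1-\eta/2-o(1)}$. The depth is $O(\log^{3/2}S)$. For large $S$, condition (3) and the hypothesis of Lemma 1 therefore hold. Since $g=2^{-t}$ and $t\le2\log S/\log\log S$, we also have

$$\Gamma>S^{-2/\log\log S}\sqrt{H/n}.$$

Let $X$ be the number of votes at $s_0$ for action 1 minus the number for action 2. It is a sum of independent variables in $\{-1,0,1\}$. We first show that

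$$\Pr\left(X\ge\mathbb EX-\tfrac14\right)>\delta_0,\qquad\Pr\left(X\le\mathbb EX+\tfrac14\right)>\delta_0.\tag{8}$$

Put $Y=X-\mathbb EX$ and $v=\mathbb EY^2$. If $v\le1/32$, Chebyshev's inequality gives (8). Otherwise $\mathbb EY^4\le3v^2+4v\le131v^2$, and Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/131}$. Since $Y$ is centered,

$$\tfrac12\mathbb E|Y|=\mathbb E[Y\mathbf 1\{Y>0\}]\le\sqrt{v\Pr(Y>0)}.$$

Hence $\Pr(Y>0)\ge1/524>\delta_0$. The same argument applies to $-Y$, which proves (8).

Write $\mathbb EX=m\,\mathbb E_\theta\phi$, where $\phi\in[-1,1]$ is the average of the teachers' expected contributions, viewed as functions of one dataset. Apply Lemma 1 to $\phi$ with $b=1$. Take distinct addresses $j$ and $j'$, and fix $x_j=\beta$ with all other bonuses zero.

Suppose that the scheme has accuracy less than $\Gamma$. We use Lemma 2(ii) twice.

- For $y\in\operatorname{supp}\mu_j$, action 1 wins with probability at least $1-\delta_0$. A win requires $X\ge0$, so (8) forces $\mathbb EX\ge-1/4$.
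- For $y\in\operatorname{supp}\mu_{j'}$, action 2 wins with probability at least $1-\delta_0$. A win requires $X\le-1$, so (8) forces $\mathbb EX\le-3/4$.

By Lemma 2(i), $\Psi(\cdot,x)$ has the same mean under $\mu_j$ and $\mu_{j'}$. Hence $1/2\le2me^{-k/4}$. This is false for large $S$ when $m\le\exp(S^{1-\eta})$. ∎

### B.2 The Upper Bound

A teacher can imitate a more accurate learner if its output is allowed a signed weight. For a pair $(W,Y)$ with $W$ real, call $\mathbb E[W\mathbf 1\{Y=\cdot\}]$ its *signed law*.

We use a standard approximation of the sign function; see, for example, Gilyén et al. [2019]. For $a,\delta\in(0,1/2)$, there is a polynomial of degree $O(a^{-1}\log(1/\delta))$ that maps $[-1,1]$ into $[0,1]$, is at least $1-\delta$ on $[a,1]$, and is at most $\delta$ on $[-1,-a]$.

**Lemma 4.** *Let $\delta\in(0,1/2)$, and let $D\ge C\log(1/\delta)$ and $n_0\ge4D$ be integers. From $n_0$ independent copies of a variable in $[-1,1]$ with mean $x$, one can compute $(W,Y)$, with $Y\in\{+,-\}$, such that:*

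1. *$\mathbb EW^2\le e^{CD}$;*
2. *the signed law is within $\delta$ in $\ell_1$ of a probability distribution, which is the point mass at $\operatorname{sign}x$ whenever $|x|\ge\alpha:=C\log(1/\delta)/\sqrt{Dn_0}$.*

*Proof.* Take the polynomial $p_+$ above, with degree at most $D$, error $\delta/4$ and $a=C\log(1/\delta)/D$. Put $p_-=1-p_+$. The coefficients $p_{\pm,l}$ of each polynomial have absolute sum at most $3^{D+1}$. Indeed, its Chebyshev coefficients are at most 2 in magnitude, and the coefficients of the $l$th Chebyshev polynomial have absolute sum at most $3^l$.

Let $\rho=\kappa\sqrt{D/n_0}$ for a large constant $\kappa$, and let $z=x/\rho$. Split the data into a pilot group of at least $n_0/3$ samples and $D$ further groups of at least $n_0/(4D)$ samples each. Let $\hat x$ be the pilot mean. Let $U_i$ be the mean of group $i$ divided by $\rho$. The $U_i$ are independent, with mean $z$ and variance at most 1.

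If $|\hat x|>\rho/2$, output $(1,\operatorname{sign}\hat x)$. Otherwise draw $Y$ uniformly and set

$$W=2\sum_lp_{Y,l}\,U_1\cdots U_l .$$

Conditional on the second branch, the signed law is $(p_+(z),p_-(z))$, and the second moment of $W$ is at most $36\cdot9^D(1+z^2)^D$. By Hoeffding's inequality, for $x\neq0$ the first branch outputs the wrong sign with probability at most $e^{-\kappa^2D/24}$.

If $|z|\le1$, the overall signed law is a probability distribution and property 1 holds. When also $|z|\ge a$, its mass on the wrong sign is at most $\delta/2$.

If $|z|>1$, the second branch has probability at most $e^{-\kappa^2Dz^2/24}$. Since $(1+z^2)^D\le e^{Dz^2}$, for large $\kappa$ that branch contributes at most $e^{-2D}$ to both $\mathbb EW^2$ and $\mathbb E|W|$. The signed law is then within $\delta$ of the correct point mass.

In both cases the lemma holds with $\alpha=a\rho$. ∎

**Proof of Theorem 2(b).** Each teacher runs $\lceil H\log n\rceil$ rounds of value iteration from $V=0$. In each round it estimates every $P_{s,a}^{\mathsf T}V\in[0,1]$ by $\lceil\log_2n\rceil$ bisection steps. A comparison with a threshold $v$ applies Lemma 4 to fresh samples of $V(s')-v$ and follows the answer $Y$. In total there are $J=O(SAH\Lambda^2)$ comparisons. Use

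$$n_0=\lfloor nSA/J\rfloor,\qquad\delta=\frac1{8AJ},\qquad D=\lfloor c\log m/J\rfloor,$$

with $c$ small. The assumed range of $\log m$ ensures the hypotheses of Lemma 4, and

$$\alpha=O\left(H\Lambda^3\sqrt{\frac{SA}{n\log m}}\right).$$

Call a run *valid* if every comparison with $|x|\ge\alpha$ is answered correctly. In a valid run each bisection has error at most $\alpha+1/n$. The final action values are then within $H(\alpha+2/n)$ of $Q^\star$. So the greedy policy $\hat\pi$ uses only *good* actions, meaning those with

$$V^\star(s)-Q^\star(s,a)\le2H(\alpha+2/n).$$

Any policy that uses only good actions has loss at most $2H^2(\alpha+2/n)$, which is within the claimed bound. It remains to make a good action win each vote.

Let $W$ be the product of the $J$ weights. Each comparison uses fresh samples and depends on the past only through earlier answers. Hence $\mathbb EW^2\le e^{CDJ}\le m^{1/8}$. For the same reason, the signed law of the answer sequence is within $(1+\delta)^J-1\le1/(4A)$ in $\ell_1$ of a probability distribution on valid runs.

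Replace $W$ by zero when $|W|>M:=4Am^{1/8}$. This changes the signed law by at most $\mathbb EW^2/M\le1/(4A)$. At each state $s$, the signed law of $(W,\hat\pi(s))$ is now within $1/(2A)$ of a distribution on good actions. So some good action has signed mass exceeding that of every bad action by at least $1/(2A)$.

The teacher votes for $a$ at $s$ with probability

$$\frac1A\left(1+\frac WM\Big(\mathbf 1\{\hat\pi(s)=a\}-\frac1A\Big)\right).$$

These numbers are nonnegative and sum to one. The good action above has a vote probability exceeding that of every bad action by at least $1/(2A^2M)$. By Hoeffding's inequality, a bad action wins at some state with probability at most

$$SA\exp\left(-\frac{m^{3/4}}{128A^6}\right)\le\delta_0 .\qquad∎$$

## C Proof of Theorem 3

We first prove a jury theorem for a single decision.

**Lemma 5.** *Let $X_a\sim\operatorname{Bin}(n_0,p_a)$, for $a=1,\dots,A$, be independent, with $p_a\in[1/4,3/4]$ and $n_0\ge CA^2$. Let $Y$ maximize $X_a$, with ties broken uniformly. If $a^\star$ maximizes $p_a$, then for every $a$,*

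$$\Pr(Y=a^\star)-\Pr(Y=a)\ge\frac cA\min\left\{1,\frac{(p_{a^\star}-p_a)\sqrt{n_0}}A\right\}.$$

*Proof.* Fix $a\ne a^\star$ and let $\Delta=p_{a^\star}-p_a$. The difference $\lambda$ between the two log-odds is at least $4\Delta$. Exchanging the counts of $a$ and $a^\star$ gives

$$\Pr(Y=a)=\mathbb E\left[\mathbf 1\{Y=a^\star\}\,e^{-\lambda(X_{a^\star}-X_a)}\right].$$

In particular $a^\star$ is a most likely winner, so $\Pr(Y=a^\star)\ge1/A$.

Every atom of $X_a$ has mass at most $C/\sqrt{n_0}$. With $l=\lfloor c\sqrt{n_0}/A\rfloor\ge1$, it follows that $\Pr(0\le X_{a^\star}-X_a<l)\le1/(2A)$. The difference in the statement is therefore at least $(1-e^{-4\Delta l})/(2A)$, which implies the bound. ∎

**Proof of Theorem 3.** Condition on the policy $\pi$ announced to a cohort. It is independent of that cohort's data. At each state, a teacher's point counts are independent binomials with

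$$p_a=\frac{1+2\tilde Q(s,a)}4,\qquad|\tilde Q-Q^\pi|\le\gamma^L\le\frac1{nm},$$

where $\tilde Q$ is the expected truncated return.

Apply Hoeffding's inequality and a union bound over cohorts, states and actions. With probability at least $1-\delta_0$, every winning action has a vote probability within $C\sqrt{L\Lambda'/m}$ of the largest. By the assumption on $m$, this is below the value $c/A$ in Lemma 5. Hence each new policy $\pi'$ satisfies

$$Q^\pi(s,\pi'(s))\ge\max_aQ^\pi(s,a)-\alpha\quad\text{for all }s,$$

where

$$\alpha=O\left(A^2\sqrt{\frac{L\Lambda'}{n_0m}}\right)=O\left(\frac{A^{5/2}H\Lambda'^{3/2}}{\sqrt{nm}}\right).$$

Let $\mathcal T$ be the Bellman optimality operator and $\mathcal T_{\pi'}$ the operator of $\pi'$. Then $\mathcal T_{\pi'}V^\pi\ge\mathcal TV^\pi-\alpha\ge V^\pi-\alpha$. Iterating gives $V^{\pi'}\ge V^\pi-H\alpha$, and so

$$V^{\pi'}=\mathcal T_{\pi'}V^{\pi'}\ge\mathcal T_{\pi'}V^\pi-\gamma H\alpha\ge\mathcal TV^\pi-H\alpha .$$

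Therefore $\|V^\star-V^{\pi'}\|_\infty\le\gamma\|V^\star-V^\pi\|_\infty+H\alpha$. After $L$ cohorts the loss is at most $\gamma^L+H^2\alpha$, which gives the stated accuracy. ∎
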